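# FINITE-SAMPLE SUPERLINEAR GUARANTEES FOR SHARP CONVEX ROOT FINDING AND MINIMIZATION IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Lipschitz convex functions on $\mathbb R^d$ that grow at least linearly away from their set of minimizers and can be evaluated exactly. Neither smoothness nor uniqueness is assumed. For every $q\ge3$, our randomized algorithm gains a factor $q$ in accuracy with about $n$ evaluations, where $n=d$ if the minimum is known to be zero and $n=d+1$ otherwise. The additional cost does not depend on the tolerance $\delta$, and is polynomial in $q$, $d$ and the logarithm of the condition number. For fixed $d$ and a fixed condition number of at least $2d$, a matching lower bound shows that the minimax number of subgradient evaluations is asymptotic to $n\ln(1/\delta)/\ln\ln(1/\delta)$. With function values alone, asymptotically at most twice as many are needed.

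## 1 INTRODUCTION

Let $\mathcal H=\mathcal H(d,m,b,c)$ be the class of convex, $c$-Lipschitz functions $h:\mathbb R^d\to\mathbb R$ whose set $X$ of minimizers meets the ball of radius $m$ about the origin, and which satisfy

$$\operatorname{gap}(x):=h(x)-h^*\ \ge\ b\operatorname{dist}(x,X)\qquad(x\in\mathbb R^d),\tag{1}$$

where $h^*=\min h$ and $0<b\le c$. Condition (1) is called *sharpness* (Burke and Ferris 1993), and $\kappa=c/b$ is the condition number. Given $d,m,b,c$ and $0<\delta<cm$, we seek a *$\delta$-solution*, a point with $\operatorname{gap}(x)\le\delta$.

In the *root problem* it is known that $h^*=0$, and we put $n=d$. A system of convex inequalities $h_i\le0$ with an error bound has this form, with $h=\max\{0,h_1,h_2,\dots\}$. In the *minimization problem* $h^*$ is unknown, and we put $n=d+1$. An evaluation returns either the exact value of $h$, or the exact value and an arbitrary subgradient. We work in real arithmetic, count only evaluations, and write $\lambda=\ln(cm/\delta)$.

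Our starting point is the work of Ehrlichman and Henderson (2007), who asked how much convexity helps in making the residual of an equation small. For increasing convex functions of one variable, they replaced the roughly $\log_2(cm/\delta)$ evaluations of bisection by roughly $\log_3(cm/\delta)$, without using gradients. How large can the base of this logarithm be, and does the gain survive in higher dimensions? We show that under (1) every base is attainable in every dimension, and we find the limit that this leads to.

The scalar case is well understood. Gross and Johnson (1959) studied minimax search for a zero of a convex function. When slopes are bounded away from zero, Newton's method is superlinear without smoothness (Radzik 1992; Aravkin et al. 2019). In that setting Wang, Chen, and Xia (2027) show that the deterministic minimax error after $N$ first-order queries is $\exp(-N\ln N+O(N))$.

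In several dimensions, the published uniform bounds that we know of for $\mathcal H$ are all proportional to $\lambda$. Cutting-plane methods use $O(d\lambda)$ subgradients, which is optimal without (1) (Nemirovski and Yudin 1983). The method of Polyak (1969) uses $O(\kappa^2\lambda)$ subgradients for the root problem. With values alone, Protasov (1996) uses $O(d^2\ln(d+1)\lambda)$, and a nearly quadratic dependence on $d$ is necessary for general convex functions (Kerger 2026; Zhang et al. 2026).

The closest multidimensional result is due to Charisopoulos and Davis (2022). Given subgradients and the optimal value, their method converges superlinearly on sharp semismooth problems. It does so in a neighborhood that depends on the function, and it needs further regularity when solutions are not isolated. Gebken and Ulbrich (2026) obtain local superlinear rates for max-type functions. These results do not give a superlinear bound that is uniform over $\mathcal H$.

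Our first contribution is such a bound (Theorem 6). For each $q\ge3$, a randomized algorithm always finds a $\delta$-solution, with an expected number of evaluations at most

$$\Big(n+\frac2{\ln q}\Big)\log_q\frac{cm}{\delta}\;+\;Cq^{\nu}\big(d\ln(3\kappa)\ln q\big)^C .$$

Here $C$ is an absolute constant, $\nu=1$ with subgradients, and $\nu=2$ with values alone. Our second contribution is a lower bound for all randomized algorithms when $\kappa\ge2d$ (Theorem 7). Together they show that, for fixed $d$ and $\kappa\ge2d$, the subgradient complexity is $(1+o(1))\,n\lambda/\ln\lambda$. The same holds when $d$ and $\ln\kappa$ grow like $\lambda^{o(1)}$ (Corollary 8).

The algorithm rests on the fact that a sharp convex function is almost a cone at almost every scale. We locate these scales through a monotone volume ratio, a device borrowed from geometric analysis (Cheeger and Colding 1996; Cheeger and Naber 2013). The apex of a cone solves $n$ linear equations. The main work is to choose well-conditioned equations that remain accurate over many scales, at a cost polynomial in $d$ and $\ln\kappa$.

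Section 2 illustrates the mechanism and the obstacles. Section 3 traps $h$ between two nearby envelopes, and Section 4 uses them to take fast steps. Section 5 assembles the algorithm. Section 6 proves the lower bound, and Section 7 concludes.

## 2 AN EXAMPLE

Take $d=1$ and $h^*=0$, and apply Newton's method. Let $y,g$ be the value and absolute slope at one iterate, and $y',g'$ those at the next. Convexity gives $y'/y+g'/g\le1$ (Radzik 1992). A step that fails to divide the value by $q$ therefore multiplies the slope by less than $1-1/q$. Slopes lie in $[b,c]$, so there are at most $q\ln\kappa$ such steps. The total number of steps is at most $\lceil\log_q(cm/\delta)\rceil+q\ln\kappa$, which is the form of bound we are after.

Two obstacles appear when $d>1$. First, each direction from the root has its own slope, and exponentially many directions can vary independently. Successive queries may keep meeting directions whose slope has not yet changed. We avoid this by drawing directions uniformly from a level set, so that one volume controls all the changes that matter.

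Second, informative directions may be rare. For large $s$, consider

$$h(x_1,x_2)=\max\{x_1,\ s(|x_2|-x_1)\}.$$

The gradient equals $(1,0)$ on all but a fraction $1/(s+1)$ of each set $\{h\le t\}$. Uniform samples therefore reveal almost nothing about the second coordinate of the root. We remedy this by symmetrizing $h$ about a solution before sampling.

## 3 UPPER AND LOWER ENVELOPES

Suppose for now that $X$ is bounded, and fix $x^*\in X$. Define

$$S(y)=\operatorname{gap}(x^*+y)+\operatorname{gap}(x^*-y),\qquad K(t)=\{S\le t\},\qquad W(t)=\operatorname{vol}K(t)/t^d .$$

Since $S$ is convex and $S(0)=0$, the bodies $K(t)/t$ shrink as $t$ grows, so $W$ is nonincreasing. Also $2b(|y|-\operatorname{diam}X)\le S(y)\le2c|y|$. Hence

$$W(t)\le(3\kappa)^d\,W(t')\qquad\text{whenever }t,t'\ge b\operatorname{diam}X. \tag{2}$$

Thus $W$ is nearly constant over most ranges of scales, and we now examine one such range.

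Fix $T>0$. Let $K=K(T)$, and let $\gamma$ be the norm with unit ball $K$. For $0<\theta\le1/4$ put

$$f_\theta(y)=\frac{\operatorname{gap}(x^*+\theta y)}{\theta T},\qquad F_\theta(y)=f_\theta(y)+f_\theta(-y),\qquad \phi=f_{1/4}.$$

These functions are convex and nonnegative, and $f_\theta$ and $F_\theta$ are nondecreasing in $\theta$. For the rest of this section assume

$$0<\tau\le\tfrac14,\qquad 0<\Delta\le\frac1{384d^4},\qquad 0<\beta\le\frac{\tau\Delta}2,\qquad W(\beta T)\le(1+\Delta)W(T). \tag{3}$$

Let $G=\gamma-F_\tau$.

**Lemma 1.** *Let $\tau\le\theta\le1/4$.*

*(a) On $4K$ we have $f_\theta\le F_\theta\le\gamma$ and $\phi-G\le f_\theta\le\phi$.*

*(b) If $w\in2K$ and $g\in\partial f_\theta(w)$, then $0\le g\cdot w-f_\theta(w)\le2G(w)$.*

*(c) $\int_KG\le\Delta\operatorname{vol}K$ and $\int_{(1+1/d)K}G\le4\Delta\operatorname{vol}K$.*

*Proof.* (a) Convexity gives $S\le T\gamma$ on $K$, hence $F_\theta\le\gamma$ on $4K$. By monotonicity in $\theta$, we have $0\le\phi-f_\theta\le F_{1/4}-F_\theta\le G$.

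(b) The first inequality is the subgradient inequality at $0$. For the second, use $f_\theta(-2w)\ge2f_\theta(-w)$ to obtain

$$g\cdot w-f_\theta(w)\le f_\theta(2w)-2f_\theta(w)\le F_\theta(2w)-2F_\theta(w)\le2G(w).$$

(c) Let $\tilde\gamma$ be the norm with unit ball $\tilde K=K(\beta T)/\beta$. Then $K\subseteq\tilde K$ and $\operatorname{vol}\tilde K\le(1+\Delta)\operatorname{vol}K$. Convexity gives $S\ge T\tilde\gamma$ wherever $\tilde\gamma\ge\beta$, so $S/T\ge\tilde\gamma-\beta$ everywhere. Therefore $G\le\gamma-\tilde\gamma+\Delta/2$. Moreover,

$$\int_K(\gamma-\tilde\gamma)\le\int(1-\tilde\gamma)_+-\int(1-\gamma)_+=\frac{\operatorname{vol}\tilde K-\operatorname{vol}K}{d+1}\le\frac\Delta2\operatorname{vol}K .$$

This proves the first bound. The second follows from homogeneity and $(1+1/d)^{d+1}\le4$. ∎

Now suppose that linear coordinates have been chosen whose Euclidean norm $\|\cdot\|$ has a unit ball $\mathbb B$ with

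$$\mathbb B\subseteq K\subseteq8d^2\,\mathbb B. \tag{4}$$

Gradients and the coordinate vectors $e_k$ refer to these coordinates. We keep $|\cdot|$ for the original norm. Since $0\le f_\theta\le4$ on $4K\supseteq2K+2\mathbb B$, each $f_\theta$ is 2-Lipschitz on $2K$. In the next two lemmas $u$ is uniform on $K$, so $\phi$ is almost surely differentiable at $u$.

The first says that near a typical point, one affine function approximates $f_\theta$ at all scales at once. Lee, Sidford, and Vempala (2018) use a similar averaging of second differences.

**Lemma 2.** *Let $0<r\le1/(2d^{3/2})$ and $\zeta>0$. With probability at least $1-(96d^3r^2+3\Delta)/\zeta$,*

$$|f_\theta(u+y)-\phi(u)-\nabla\phi(u)\cdot y|\le\zeta\qquad\text{for all }\|y\|\le2r,\ \tau\le\theta\le\tfrac14. \tag{5}$$

*Proof.* Let $s=2\sqrt d\,r\le1/d$ and

$$\omega(u)=\sum_{k=1}^d\big[\phi(u+se_k)-2\phi(u)+\phi(u-se_k)\big].$$

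The integral of the $k$th term over $K$ is the difference between the integrals of $\phi(\cdot+se_k)-\phi$ over $K$ and over $K-se_k$. That integrand is bounded by $2s$. The symmetric difference of the two sets has volume at most $2((1+s)^d-1)\operatorname{vol}K\le4ds\operatorname{vol}K$. Hence $E\,\omega(u)\le8d^2s^2=32d^3r^2$. By Markov's inequality and Lemma 1(c), both $\omega(u)$ and $G(u)$ are at most $\zeta/3$ with the stated probability.

Assume this. The remainder $\phi(u+y)-\phi(u)-\nabla\phi(u)\cdot y$ is nonnegative and convex in $y$, and is at most $\omega(u)$ at the points $\pm se_k$. It is therefore at most $\zeta/3$ on their convex hull, which contains $2r\mathbb B$. The upper bound in (5) now follows from $f_\theta\le\phi$. The lower bound follows from

$$f_\theta(u+y)\ge2f_\theta(u)-f_\theta(u-y)\ge2\phi(u)-2G(u)-\phi(u-y).\qquad∎$$

The second lemma says that the gradients at such points see every direction. Put $a(u)=\nabla\phi(u)$ in the root problem and $a(u)=(\nabla\phi(u),1)$ in the minimization problem. Thus $a(u)\in\mathbb R^n$ and $\|a(u)\|^2\le5$.

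**Lemma 3.** *For every unit vector $v\in\mathbb R^n$, we have $E|a(u)\cdot v|\ge\sigma_0:=1/(512d^4)$.*

*Proof.* Let $v\in\mathbb R^d$ be a unit vector and put $\psi(u)=(1-\gamma(u))(u\cdot v)$. This function is odd and vanishes on $\partial K$. By (4), $|\psi|\le8d^2$ and $|\partial_v\psi|\le9d^2$ on $K$. Integration by parts gives

$$E[\psi\,\partial_v\gamma]=\tfrac12E(1-\gamma)^2=\frac1{(d+1)(d+2)} .$$

Since $0\le\gamma-F_{1/4}\le G$, a second integration by parts gives

$$2E[\psi\,\partial_v\phi]=E[\psi\,\partial_vF_{1/4}]\ge\frac1{6d^2}-9d^2\Delta\ge\frac1{8d^2},$$

where the equality uses the symmetry of $K$. As $E\psi=0$, it follows that $E|\partial_v\phi+t|\ge1/(128d^4)$ for every real $t$.

This settles the root problem. It also settles the minimization problem for unit vectors $(v,t)$ with $\|v\|\ge1/4$. If $\|v\|<1/4$, then $|\nabla\phi\cdot v+t|\ge\sqrt{15}/4-1/2>\sigma_0$. ∎

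## 4 A BLOCK OF FAST STEPS

We use three published results. Each needs only function values or membership tests.

* **Minimization.** A $c$-Lipschitz convex function can be minimized deterministically over a ball of radius $R$, to within $t$, with $O(d^2\ln(d+1)\ln(2+cR/t))$ values (Protasov 1996).
* **Rounding.** Let a convex body $L$ lie between two given concentric balls of radii $R_1\le R_2$. A deterministic algorithm finds a point $x^\circ$ and an ellipsoid $E$ centered at $0$ with $x^\circ+E\subseteq L\subseteq x^\circ+2d^2E$. It uses $\operatorname{poly}(d,\ln(2R_2/R_1))$ membership tests (Grötschel, Lovász, and Schrijver 1988, Chapter 4).
* **Sampling.** Given such a rounding, one can generate a point whose law is within total variation distance $t$ of uniform on $L$, with $\operatorname{poly}(d,1/t)$ membership tests (Kannan, Lovász, and Simonovits 1997).

A *block* tries to take the gap from $T$ to $q^{-B}T$ in $B$ steps of $n$ evaluations each. Recall that $\nu=1$ with subgradients and $\nu=2$ with values alone. Given $q\ge3$, $p\in(0,1)$ and an integer $B$, set

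$$\sigma=\frac{\sigma_0}{4n},\qquad M=\Big\lceil\frac{45}{p\sigma_0^4}\Big\rceil,\qquad \Lambda=\frac{96d^3M}p,\qquad r=\frac{\sigma}{8n\Lambda q^{\nu-1}},$$

$$\zeta=\Lambda r^2,\qquad \xi=\frac{\zeta}{64d^2},\qquad \eta=\frac{\sigma r}{8dnq},\qquad \Delta=\frac{p\eta}{12BM}.$$

Note that $\eta\le\zeta\le r/d$. Only $\Delta$ depends on $B$, and $1/\Delta\le Bq^\nu\operatorname{poly}(d,1/p)$. We require

$$q^B\ge\max\{8\kappa/\xi,\ 8/\Delta\}. \tag{6}$$

The block starts from a point $z$, and is run only when

$$\operatorname{gap}(z)\le\frac{\xi T}{8\kappa},\qquad \operatorname{diam}X\le\frac{16d^2T}b. \tag{7}$$

Call the block *calm* if

$$\operatorname{diam}X\le q^{-2B}T/b\qquad\text{and}\qquad W(q^{-2B}T)\le(1+\Delta)W(T).$$

The algorithm does not know whether a block is calm. In a calm block, (3) holds with $\tau=q^{-B}/4$ and $\beta=q^{-2B}$, and (6) and (7) give

$$|z-x^*|\le\xi T/(4c). \tag{8}$$

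### 4.1 Choosing the Directions

Consider the symmetric convex body

$$K_z=\{y:\ h(z+y)+h(z-y)-2h(z)\le T\}.$$

It contains the ball of radius $T/(2c)$. If $y\in K_z$ then $\operatorname{gap}(z+y)\le3T$, so $|y|\le20d^2T/b$ by (7). Round $K_z$. By symmetry $E\subseteq K_z\subseteq2d^2E$, and we choose coordinates in which $\mathbb B=E/2$.

Draw independent points $u_1,\dots,u_M$, each within total variation distance $p/M$ of uniform on $K_z$. For each of them compute a number $\hat\phi_l$ and a vector $\hat g_l$:

$$\hat\phi_l=\frac{h(z+u_l/4)-h(z)}{T/4},\qquad \hat g_{lk}=\frac{h(z+(u_l+re_k)/4)-h(z+u_l/4)}{rT/4}.$$

Let $\hat a_l=\hat g_l$ in the root problem and $\hat a_l=(\hat g_l,1)$ in the minimization problem. Select $n$ of these vectors whose determinant is largest in absolute value, as for a barycentric spanner (Awerbuch and Kleinberg 2008). Call the selected indices $I$, and let $A$ be the matrix with rows $\hat a_i$, $i\in I$. This preparation costs $\operatorname{poly}(d,\ln(3\kappa),1/p)$ values, whatever $B$ may be.

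For the rest of this section the analysis assumes a calm block. By (8), the function defining $K_z$ differs from $S$ by at most $\xi T$. Convexity then gives

$$(1-\xi)K\subseteq K_z\subseteq(1+\xi)K,$$

so (4) holds. The uniform laws on $K_z$ and $K$ differ in total variation by at most $2d\xi\le p/M$. At a cost of $2p$ in probability, we may therefore take the $u_l$ to be independent and exactly uniform on $K$.

By Lemma 2, (5) holds at all $M$ points except with probability $p+3M\Delta/\zeta\le2p$. By Lemma 3, $E[aa^\top]\succeq\sigma_0^2\,\mathrm{Id}$. The sample average of $a(u_l)a(u_l)^\top$ has mean squared Frobenius error at most $25/M$. Chebyshev's inequality thus shows that, except with probability $p$,

$$\frac1M\sum_la(u_l)a(u_l)^\top\succeq\frac{\sigma_0^2}4\,\mathrm{Id}. \tag{9}$$

Assume that (5) holds at all the points and that (9) holds.

Put $\varepsilon_0=4(z-x^*)$. Since $K$ contains the original ball of radius $T/(2c)$, (4) and (8) give $\|\varepsilon_0\|\le\zeta/4$. Now $\hat\phi_l=\phi(u_l+\varepsilon_0)-\phi(\varepsilon_0)$, and $\hat g_l$ is a forward difference of $\phi$ at $u_l+\varepsilon_0$. The Lipschitz bound and (5) give

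$$|\hat\phi_l-\phi(u_l)|\le\zeta,\qquad \|\hat g_l-\nabla\phi(u_l)\|\le2\sqrt d\,\zeta/r\le\sigma_0/4. \tag{10}$$

For each unit vector $v$, (9) and (10) provide an $l$ with $|\hat a_l\cdot v|\ge\sigma_0/4$. In particular $A$ is nonsingular. By Cramer's rule, $\hat a_l$ is a combination of the rows of $A$ with coefficients in $[-1,1]$. Consequently

$$\|Av\|\ge\sigma\qquad\text{for all unit vectors }v. \tag{11}$$

Both versions of the fast steps start from $z_0=z$ and use the scales $\theta_j=q^{-j}/4$, for $j=0,\dots,B$. We write $\varepsilon_j=(z_j-x^*)/\theta_j$. If a linear system turns out to be singular, the block stops and returns $z$.

### 4.2 Function Values Only

At step $j<B$, evaluate

$$y_i=\frac{h(z_j+\theta_ju_i)}{\theta_jT}-\hat\phi_i\qquad(i\in I).$$

Let $\hat\varepsilon$ consist of the first $d$ coordinates of $A^{-1}y$, and set $z_{j+1}=z_j-\theta_j\hat\varepsilon$.

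We claim that $\|\varepsilon_j\|\le r$ for all $j$. This holds for $j=0$. If it holds for $j$, then by (5) and (10),

$$y_i=\frac{h^*}{\theta_jT}+f_{\theta_j}(u_i+\varepsilon_j)-\hat\phi_i=\frac{h^*}{\theta_jT}+\hat g_i\cdot\varepsilon_j+\text{error},\qquad|\text{error}|\le4\sqrt d\,\zeta .$$

The term containing $h^*$ vanishes in the root problem. In the minimization problem it is the last unknown of the linear system. Hence (11) gives

$$\|\varepsilon_{j+1}\|=q\|\varepsilon_j-\hat\varepsilon\|\le4nq\Lambda r^2/\sigma=r/2 ,$$

as required.

### 4.3 Subgradients

At step $j<B$, evaluate $h$ and a subgradient at the points $z_j+\theta_j(u_i+\tfrac r2V_{ij})$, $i\in I$. Here the $V_{ij}$ are independent and uniform on $\mathbb B$. This gives $n$ supporting affine functions $\ell_i$. Let $z_{j+1}$ be the point where they all vanish (root problem) or are all equal (minimization problem).

We claim that $\|\varepsilon_j\|\le r/(2d)$ for all $j$, except with probability $p$. This holds for $j=0$. Suppose it holds for $j$, and put $w_i=u_i+\frac r2V_{ij}+\varepsilon_j$, so that $\|w_i-u_i\|\le r$. Then

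$$\frac{\ell_i(x^*+\theta_jy)-h^*}{\theta_jT}=g_i\cdot y-D_i,\qquad g_i\in\partial f_{\theta_j}(w_i),\qquad D_i=g_i\cdot w_i-f_{\theta_j}(w_i).$$

Applying (5) on the ball of radius $r$ about $w_i$ gives $\|g_i-\nabla\phi(u_i)\|\le2\zeta/r$. By (10), replacing each $\hat g_i$ in $A$ by $g_i$ changes $A$ by at most $4n\Lambda r=\sigma/2$ in operator norm. The linear system defining $z_{j+1}$ therefore has smallest singular value at least $\sigma/2$.

If $G(w_i)\le\eta$ for all $i\in I$, then $0\le D_i\le2\eta$ by Lemma 1(b), and

$$\|\varepsilon_{j+1}\|\le q\cdot\frac2\sigma\cdot2\sqrt n\,\eta\le\frac r{2d}.$$

It remains to bound the chance that some $w_i$ falls in the set $\Omega=\{w\in(1+1/d)K:G(w)>\eta\}$. By Lemma 1(c), $\operatorname{vol}\Omega\le4\Delta\operatorname{vol}K/\eta$. Let $\pi(u)$ be the fraction of the ball $u+(1+1/d)\frac r2\mathbb B$ that lies in $\Omega$. By Fubini's theorem, $E\pi(u_l)\le4\Delta/\eta$ for each $l$.

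Given the past, $w_i$ is uniform on a ball of radius $r/2$ inside that larger ball about $u_i$, which lies in $(1+1/d)K$. So $w_i\in\Omega$ with conditional probability at most $(1+1/d)^d\pi(u_i)\le3\pi(u_i)$. Summing over the steps and over all $M$ points, selected or not, bounds the failure probability by $12BM\Delta/\eta=p$. This proves the claim.

In both versions $\varepsilon_B\in\mathbb B\subseteq K$, so $\operatorname{gap}(z_B)\le\theta_BT$ by Lemma 1(a). Adding the failure probabilities gives the following result.

**Proposition 4.** *Assume (6) and (7). A block uses at most $nB+\operatorname{poly}(d,\ln(3\kappa),1/p)$ evaluations. If it is calm, then with probability at least $1-6p$ it returns a point with gap at most $q^{-B}T/4$.*

## 5 A WORST-CASE GUARANTEE

Two difficulties remain. The set $X$ may be too wide for any block to be calm, and blocks that fail must be detected and repaired.

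### 5.1 Narrowing the Solution Set

A wide solution set can be cut down with only a polynomial loss in the error bound. The two distance estimates below are versions of an argument of Robinson (1975).

**Lemma 5.** *Suppose $\operatorname{gap}(z)\le T$. With $\operatorname{poly}(d,\ln(3\kappa))$ values, one can either certify that $\operatorname{diam}X\le16d^2T/b$, or find a point $x^\circ$ and an explicit 2-Lipschitz convex function $\rho\ge0$ with the following properties. First, $\operatorname{gap}(x^\circ)\le2T$ and $\rho(x^\circ)=0$. Second, $X'=X\cap\{\rho=0\}$ is nonempty, has smaller dimension than $X$, and satisfies*

$$\operatorname{dist}(x,X')\le140d^2\big(\operatorname{dist}(x,X)+\rho(x)\big)\qquad(x\in\mathbb R^d).$$

*Proof.* The set $L=\{h\le h(z)+T\}$ contains $X$ and the ball of radius $T/c$ about $z$. Each of its points is within $2T/b$ of $X$. Let $R=17d^2T/b$, and round the part of $L$ within distance $R$ of $z$, obtaining $x^\circ+E$. Let $s$ be the length of the longest semi-axis of $E$, and $v$ its unit direction.

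If $s<4T/b$, the rounded set has diameter less than $16d^2T/b<R$. By convexity it is all of $L$, which gives the certificate.

Otherwise, let $O$ be the ball of radius $2R$ about $z$, and let $Y=X\cap O$. The points of $X$ nearest to $x^\circ\pm sv$ are points $x_\pm\in Y$ with $\pm v\cdot(x_\pm-x^\circ)\ge2T/b$. Put

$$\rho(x)=|v\cdot(x-x^\circ)|+\operatorname{dist}(x,O).$$

Then $X'$ is the section of $Y$ by a hyperplane that strictly separates $x_+$ from $x_-$. It is nonempty and has smaller dimension than $X$.

Let $x'\in X$ lie at distance $t$ from $O$. Move it a fraction $t/(t+R)$ of the way toward a point of $X$ within $R$ of $z$. It arrives in $Y$ after travelling at most $3t$. Hence

$$\operatorname{dist}(x,Y)\le4\big(\operatorname{dist}(x,X)+\operatorname{dist}(x,O)\big).$$

Next let $x'\in Y$ lie at distance $t$ from the hyperplane. Move it toward whichever of $x_\pm$ is on the other side. It reaches $X'$ after travelling at most $4Rt/(2T/b)=34d^2t$. Hence

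$$\operatorname{dist}(x,X')\le(1+34d^2)\operatorname{dist}(x,Y)+34d^2|v\cdot(x-x^\circ)| .$$

Combining the two estimates completes the proof. ∎

When the second outcome occurs, we replace $h$ by $h+c\rho$, with $c$ the original Lipschitz constant. The minimum value is unchanged, the solution set becomes $X'$, and no gap decreases. An evaluation of the new function costs one evaluation of $h$.

There are at most $d$ replacements. All the resulting functions are therefore Lipschitz and sharp with the constants

$$\bar c=(2d+1)c,\qquad \bar b=b\,(140d^2)^{-d}.$$

We run every subroutine with these constants. Their ratio $\bar\kappa$ satisfies $\ln\bar\kappa=\ln\kappa+O(d\ln(2d))$.

### 5.2 The Algorithm and Its Cost

Two more operations come from the minimization routine.

*Halving.* If $\operatorname{gap}(z)\le t$, minimize to within $t/2$ over the ball of radius $t/\bar b$ about $z$. That ball meets $X$, so the result has gap at most $t/2$.

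*Testing.* To test a point $x$ against a target $t$, minimize to within $t/2$ over the ball of radius $2t/\bar b$ about $x$, obtaining $y$. Accept if $h(x)\le h(y)+t/2$. Every $x$ with gap at most $t/2$ is accepted. Conversely, if $x$ is accepted then $h(x)$ is within $t$ of the minimum over the ball. The ball must then meet $X$, since otherwise moving to its boundary toward the nearest solution would lower $h$ by at least $2t$. So $\operatorname{gap}(x)\le t$.

Let $P_0=\operatorname{poly}(d,\ln(3\kappa))$ bound the cost of either operation. Set $T_k=cm\,q^{-kB}$ and start from $z=0$. For $k=0,1,\dots$, as long as $T_k>\delta$, do the following.

1. Apply Lemma 5 with $T=T_k$. While it returns $(x^\circ,\rho)$, replace $h$, halve once from $x^\circ$ to obtain a new $z$, and apply it again.
2. Halve until the bound on $\operatorname{gap}(z)$ is at most $\xi T_k/(8\bar\kappa)$.
3. Run a block with $T=T_k$.
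4. Test its output against $T_{k+1}$. If it is accepted, make it the new $z$. Otherwise halve $\lceil B\log_2q\rceil$ times from $z$.

Round $k$ begins with $\operatorname{gap}(z)\le T_k$ and ends with $\operatorname{gap}(z)\le T_{k+1}$. The algorithm therefore always returns a $\delta$-solution, after $k^*=\lceil B^{-1}\log_q(cm/\delta)\rceil$ rounds.

Choose $p=1/(24P_0\ln^2q)$. Let $P_1$ bound the combined cost of one application of Lemma 5, step 2, the preparation of a block, and a test. It does not depend on $B$. Let $B$ be the least integer that satisfies $B\ge2P_1\ln q$ and (6), the latter with $\bar\kappa$ in place of $\kappa$. Then $1/p$, $P_1$, $B$ and $1/(q^\nu\Delta)$ are all bounded by polynomials in $d$, $\ln(3\kappa)$ and $\ln q$.

We now count the blocks that are not calm. Consider the rounds in which one of the at most $d+1$ functions is in use, and fix one $x^*$ for that function. Every such block has $\bar b\operatorname{diam}X\le16d^2T_k\le T_{k-1}$. At most three of them can therefore have $\bar b\operatorname{diam}X>T_{k+2}$.

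For the others, sum $\ln(W(T_{k+2})/W(T_k))$ separately over even and odd $k$. By monotonicity and (2), each sum is at most $d\ln(3\bar\kappa)$. A block that is not calm contributes more than $\ln(1+\Delta)\ge\Delta/2$. In total, the number of blocks that are not calm is at most

$$(d+1)\big(3+4d\ln(3\bar\kappa)/\Delta\big). \tag{12}$$

Whether a block is calm is determined before it draws its random numbers. By Proposition 4, a calm block is rejected with conditional probability at most $6p$. If $U$ counts the rejected calm blocks, then $EU\le6pk^*$ and $Ee^U\le e^{12pk^*}$. So $U\le12pk^*+\ln(1/\alpha)$ with probability at least $1-\alpha$.

Each rejection costs at most $2P_0B\ln q$ evaluations, so $12pk^*$ rejections cost at most $k^*B/\ln q$. The replacements cost at most $d(P_0+P_1)$. All other work costs at most

$$k^*(nB+P_1)\le k^*B\Big(n+\frac1{2\ln q}\Big).$$

Adding the cost of rejecting every block counted in (12) proves our main result.

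**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\nu=1$ for exact subgradient evaluations and $\nu=2$ for exact values alone. For every $q\ge3$, the algorithm returns a $\delta$-solution for every $h\in\mathcal H$ (with $h^*=0$ in the root problem). For each $\alpha\in(0,1)$, with probability at least $1-\alpha$ it uses at most*

$$\Big(n+\frac2{\ln q}\Big)\log_q\frac{cm}\delta+C\Big(q^\nu+\ln\frac1\alpha\Big)\big(d\ln(3\kappa)\ln q\big)^C$$

*evaluations. The expected number satisfies the same bound without the term $\ln(1/\alpha)$.*

## 6 A MATCHING LOWER BOUND

We spread a fixed change of slope over many nested cones, as Wang, Chen, and Xia (2027) do in one dimension. Each cone hides $n$ independent random digits. We show that a query reveals little more than one digit on average.

### 6.1 The Hard Functions

Assume $\kappa\ge2d$ and $\lambda\ge1$, and scale values so that $c=2$. Fix an integer $Z\ge2$, and put

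$$J=\Big\lfloor\frac{\lambda-\ln(2d)}{\ln(504d^2Z^2\lambda)}\Big\rfloor. \tag{13}$$

Assume $J\ge1$, and define

$$H=9dJ,\qquad Q=4Z^2H,\qquad w_j=\frac md(14dQ)^{-j},\qquad s_j=2-\frac jJ .$$

Since $J\le\lambda$, these choices give $\delta\le w_J$.

Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at $0$, and let $\mu(x)=\max_iv_i\cdot x$. The function $\mu$ is sublinear, and $|x|/d\le\mu(x)\le|x|$.

For $1\le j\le J$ and $1\le i\le d$, draw independent digits $\omega_{ij}$ uniformly from $\{1,\dots,Q\}$. In the minimization problem draw $\omega_{0j}$ in the same way. In the root problem set $\omega_{0j}=-\sum_{i\ge1}\omega_{ij}$. In both cases, any $n$ of the digits of level $j$ determine them all. Let $\bar\omega_j\in[0,Q]$ be the average of the $d+1$ digits of level $j$.

Start from $(x_0,t_0)=(0,0)$ and $\ell_{i0}(x)=2v_i\cdot x$. The *pieces* of level $j\ge1$ are

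$$\ell_{ij}(x)=t_{j-1}+s_jv_i\cdot(x-x_{j-1})+w_j(4dQ+\omega_{ij}).$$

Their graphs meet at the point $(x_j,t_j)$ given by

$$t_j=t_{j-1}+w_j(4dQ+\bar\omega_j),\qquad s_jv_i\cdot(x_j-x_{j-1})=w_j(\bar\omega_j-\omega_{ij}). \tag{14}$$

Their maximum is the cone $C_j(x)=t_j+s_j\mu(x-x_j)$. Let $h=\max_{0\le j\le J}C_j$.

For $l<j$, write $\Sigma=dQ(w_{l+1}+\dots+w_j)$, so that $\Sigma\le w_l/7$. By (14),

$$\mu(\pm(x_j-x_l))\le\Sigma,\qquad4\Sigma\le t_j-t_l\le5\Sigma. \tag{15}$$

This has two consequences.

First, take $j=J$ and suppose $\mu(x-x_J)\le w_J$. For every $l<J$, (15) gives $C_l(x)\le t_J-2\Sigma+2w_J<t_J$. Hence $h^*=t_J=h(x_J)$ and $\operatorname{gap}(x)\ge\mu(x-x_J)$. Also $|x_J|\le m/7$, so $h\in\mathcal H$. At any $\delta$-solution, only pieces of level $J$ are maximal. In the root problem $t_J$ is deterministic, and we subtract it from $h$.

Second, suppose a piece of level $j$ is maximal at $x$. Then $C_j(x)\ge C_l(x)$ for $l<j$, and (15) gives $(s_l-s_j)\mu(x-x_l)\le7\Sigma$. Thus

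$$\mu(x-x_l)\le Jw_l\qquad\text{for all }l<j. \tag{16}$$

### 6.2 Counting the Answers

Let the oracle use the first maximal piece $\ell_{ij}$ in a fixed ordering. Let it disclose $(i,j)$, the digit $\omega_{ij}$, and all digits of lower levels. These determine the value and the subgradient, so this can only help the algorithm.

Fix the algorithm's random seed. At any time it knows all levels below some $k$, and the digits in a set $\mathcal I$ of fewer than $n$ indices at level $k$. Define its *progress* as $\Pi=n(k-1)+|\mathcal I|$. A particular history with progress $\Pi$ has probability at most $Q^{-\Pi}$.

Given a history and the next query $x$, we count the possible answers by the progress $s$ that they add. There is at most one answer with $s=0$, namely the first maximal piece among those already known. An answer that discloses a new digit of level $k$ has $s=1$, and there are at most $2dQ$ such answers.

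Now consider an answer of level $j>k$, which completes the levels $l=k,\dots,j-1$. By (14) and (16), each $\bar\omega_l-\omega_{il}$ is within $2dJ$ of a number determined by $x$ and the levels below $l$. Suppose that $u\ge1$ further digits are needed to determine level $l$. There are two cases.

* In the root problem, or if some digit of level $l$ is already known, each of these digits has at most $H$ possible values. This gives at most $H^u$ completions.
* Otherwise $u=d+1\ge2$. One digit is free and restricts all the others, which gives at most $QH^{u-1}$ completions.

Since $H\le Q$, both counts are at most $(QH)^{u/2}$. The last disclosed piece has at most $2dQ$ possibilities, and distinct levels $j$ give distinct values of $s$. For each $s\ge1$, there are therefore at most $2dQ(QH)^{(s-1)/2}$ answers with progress $s$. It follows that

$$\sum_{\text{answers}}\Big(\frac ZQ\Big)^s\le1+2dZ\sum_{s\ge1}\big(Z\sqrt{H/Q}\big)^{s-1}=1+4dZ\le5dZ .$$

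By induction, the sum of $(Z/Q)^\Pi$ over all histories of length $N+1$ is at most $(5dZ)^{N+1}$. Hence $EZ^\Pi\le(5dZ)^{N+1}$ after $N+1$ queries.

Treat the output of an $N$-query algorithm as one more query. If it is a $\delta$-solution, its answer has level $J$, so $\Pi\ge n(J-1)$. Markov's inequality and averaging over the seed give the lower bound.

**Theorem 7.** *Let $\kappa\ge2d$ and $\lambda\ge1$, let $Z\ge2$ be an integer, and suppose that $J$ in (13) is positive. Consider any randomized algorithm for the root problem or the minimization problem that makes at most $N$ subgradient evaluations. On some admissible $h\in\mathcal H$ and oracle, it returns a $\delta$-solution with probability at most*

$$(5dZ)^{N+1}Z^{-n(J-1)} .$$

Fix $\alpha\in(0,1)$. Let $N_1$ be the least budget of subgradient evaluations with which some randomized algorithm succeeds on every instance with probability at least $1-\alpha$. Define $N_2$ in the same way for values alone.

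**Corollary 8.** *Let $\lambda\to\infty$, with $\kappa\ge2d$ and $\ln d+\ln\ln(3\kappa)=o(\ln\lambda)$. Then*

$$N_1=(1+o(1))\frac{n\lambda}{\ln\lambda},\qquad N_1\le N_2\le(2+o(1))\frac{n\lambda}{\ln\lambda}.$$

*Proof.* In Theorem 6 take

$$q^\nu=\frac{\lambda}{(d\ln(3\kappa)\ln\lambda)^{C}\ln^2\lambda}.$$

Then $\ln q\sim(\ln\lambda)/\nu$, and the second term of the bound is $O(\lambda/\ln^2\lambda)$. Stopping the algorithm at that bound gives the upper estimates.

In Theorem 7 take $Z=\lceil\exp\sqrt{\ln(5d)\ln\lambda}\,\rceil$. Then $\ln(5dZ)\sim\ln Z$ and $J\sim\lambda/\ln\lambda$. For any fixed $t>0$, the success probability tends to zero if $N\le(1-t)n\lambda/\ln\lambda$. ∎

## 7 CONCLUSION

Table 1 compares our bounds with the cutting-plane bound and Protasov's bound. The new entries are the leading terms under the conditions of Corollary 8.

**Table 1: Evaluations needed for a $\delta$-solution, with $\lambda=\ln(cm/\delta)$.**

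| Evaluation | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Value and subgradient | $O(d\lambda)$ | $n\lambda/\ln\lambda$ | $n\lambda/\ln\lambda$ |
| Value only | $O(d^2\ln(d+1)\,\lambda)$ | $2n\lambda/\ln\lambda$ | $n\lambda/\ln\lambda$ |

On sharp convex functions, then, a linear rate is not the worst-case limit in any dimension. With subgradients and $\kappa\ge2d$, knowing the optimal value improves the leading constant from $d+1$ to exactly $d$.

Several questions remain open. We have not closed the factor of two for function values, and we do not know the best constant for deterministic algorithms or for $\kappa<2d$. The exponent $C$ in our proof is large, so the algorithm is not practical as it stands. Finally, all our results concern exact evaluations. Noisy evaluations lead to a different problem, for which Cheshire, Ménard, and Carpentier (2020) give minimax rates on a one-dimensional grid.
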